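\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill $\blacksquare$}

\begin{document}
\title{\bf Sharp decay conditions for limit theorems and learning under $\psi$-weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We determine how fast the coefficients $\epsilon(r)$ of a stationary $\psi$-weakly dependent process must decay for two classical limit theorems to hold. For real observations with finite variance, $\kappa$-dependence guarantees the invariance principle if and only if $\sum\epsilon(r)<\infty$. With a moment of order $m>2$, $\eta$- or $\lambda$-dependence guarantees it if and only if $\sum r^{1/(m-2)}\epsilon(r)<\infty$, which is the condition known in the causal case.
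For $\epsilon(r)=O(r^{-\gamma})$, we find the critical exponent for Donsker's theorem over bounded classes with polynomial bracketing numbers, when the functions and their brackets admit Lipschitz approximations at a polynomial cost. This exponent does not depend on the dimension of the class. For the empirical distribution function in $\R^d$ with bounded marginal densities, it equals $1$ under $\theta$- and $\eta$-dependence and $2$ under $\kappa$- and $\lambda$-dependence.
For parametric classifiers with Lipschitz scores of bounded density, empirical risk minimization has rate $n^{-1/2}$ above these two exponents, and no algorithm can guarantee this rate at or below them.

\section{Introduction}

The weak dependence of Doukhan and Louhichi \cite{DL} bounds covariances between Lipschitz functions of the past and of the future of a process. It covers many models that are not mixing, including two-sided models for which no useful filtration is available; see \cite{book,DN}. Its four usual forms are denoted by $\theta,\eta,\kappa,\lambda$, and only the first is causal.

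\medskip

Let $Z_1=(X_1,Y_1),\ldots,Z_n=(X_n,Y_n)$ be observations of a stationary process of this kind, with coefficients $\epsilon(r)$. The risk and the empirical risk of a predictor $h$ under a loss $\ell$ are
\[ R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t). \]
The performance of empirical risk minimization (ERM) is governed by the process $\widehat R_n-R$. Diop and Kengne \cite{DK} study it for Lipschitz losses and Lipschitz predictors. For predictors in a H\"older class $C^s$ on $\R^d$ and $\epsilon(r)=O(r^{-\gamma})$ with $\gamma>3$, they state the rate $n^{-s/(2s+2d)}$, which approaches the \textit{i.i.d.} rate as $s$ grows. This leads to the question treated here. Under exactly which decay does $\widehat R_n-R$ have order $n^{-1/2}$ and a Gaussian limit? We ask it for one predictor and for a finite-dimensional class. We also allow discontinuous losses, which pattern recognition requires.

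\medskip

Even for one predictor, the known answer is satisfactory only in the causal case. With a moment of order $m>2$, Dedecker and Doukhan \cite{DD} proved the invariance principle under $\sum r^{1/(m-2)}\theta(r)<\infty$; see \cite{DMR} for the sharp condition under strong mixing. In the noncausal cases, the best conditions we know are those of Doukhan and Wintenberger \cite{DW07}:
\[ \gamma>2+\frac1{m-2}\ \text{ for }\kappa,\qquad\qquad \gamma>4+\frac2{m-2}\ \text{ for }\lambda\text{ and }\eta. \]
See also \cite{BDLR}, and \cite{NW,BS} for association and related stronger covariance inequalities.

For the empirical distribution function of uniform observations, \cite{DL} requires $\gamma>5$ for $\eta$ and $\gamma>15/2$ for $\kappa$. Prieur \cite{Pr} requires $\gamma>2+2\sqrt2$ for $\theta$. An exponent above $1$ suffices for strong mixing \cite{Rio} and for some coefficients defined through indicators \cite{De}, but the passage from Lipschitz functions to indicators usually costs a square root. For classes with polynomial bracketing numbers, the moment method of Andrews and Pollard \cite{AP} needs a mixing rate that grows with the dimension of the class. See \cite{DDT,SS,Emp} for later work under high moment bounds or strong mixing.

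\medskip

This paper establishes the following results for stationary processes.
\begin{enumerate}
\item[(i)] \textbf{Invariance principle.} It holds under $\sum\kappa(r)<\infty$ with two moments, and under $\sum r^{1/(m-2)}\lambda(r)<\infty$ with $m>2$ moments. Every nonincreasing sequence violating one of these conditions admits a counterexample. In particular, the condition for $\eta$ and $\lambda$ is the same as for $\theta$.
\item[(ii)] \textbf{Donsker's theorem.} Consider a bounded class with polynomial bracketing numbers. Suppose that its members and brackets can be enclosed, within $\delta$ in $L^1$, by functions with Lipschitz constant $O(\delta^{-\zeta})$. The class is Donsker when $\gamma>\max(1,(1+\zeta)/2)$ for $\theta,\eta$, and when $\gamma>1+\zeta$ for $\kappa,\lambda$. The conclusion can fail at equality.
\item[(iii)] \textbf{Application to learning.} For Lipschitz parametric classifiers under a margin condition, ERM has rate $n^{-1/2}$ above the critical exponent. When $\zeta\ge1$, no algorithm can guarantee this rate at or below the critical exponent, and ERM attains the optimal worst-case power of $n$ for every $\gamma>0$, up to an arbitrarily small loss.
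\end{enumerate}
Infinite-dimensional H\"older balls do not have polynomial bracketing numbers and are not covered.

\medskip

Section 2 contains the notations and assumptions. The limit theorems are stated in Section 3 and applied to learning in Section 4. The proofs are in Section 5.

\section{Notations and assumptions}

Let $\mathcal Z$ be a subset of a separable Banach space. For $g:\mathcal Z^u\to\R$, $\lip(g)$ is the Lipschitz constant for the distance $\sum_i\|z_i-z_i'\|$. We write $x_+=\max(x,0)$. Stationarity is meant in the strict sense.

\begin{Def}\label{def_wd}
Let $(\epsilon(r))_{r\ge1}$ be nonincreasing with limit zero. A process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent with coefficients $\epsilon$ if
\[ \big|\cov\big(g_1(Z_{s_1},\ldots,Z_{s_u}),\,g_2(Z_{t_1},\ldots,Z_{t_v})\big)\big|\le\psi(a,b)\,\epsilon(r),\qquad a=u\,\lip(g_1),\quad b=v\,\lip(g_2), \]
for all Lipschitz $g_1,g_2$ bounded by $1$ and all $s_1\le\cdots\le s_u$, $t_1\le\cdots\le t_v$ with $t_1-s_u\ge r$.
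\end{Def}
The choices $\psi(a,b)=b$, $a+b$, $ab$ and $a+b+ab$ define $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence. We use the standard normalization of \cite{book}, whereas \cite{DK} normalizes the Lipschitz constants. With the same coefficients, $\theta$ implies $\eta$, and each of $\eta,\kappa$ implies $\lambda$.

Let $P$ be the law of $Z_0$ and $Pf=\int f\,dP$. For a finite interval $I\subset\Z$, set $S_I(f)=\sum_{t\in I}(f(Z_t)-Pf)$. An index $n$ in place of $I$ stands for $\{1,\ldots,n\}$.

\begin{Def}\label{def_C}
For $\zeta\ge0$ and $\Lambda\ge1$, $\cC=\cC(\zeta,\Lambda)$ is the set of measurable $f:\mathcal Z\to[-1,1]$ such that, for every $\delta\in(0,1]$, there are $\Lambda\delta^{-\zeta}$-Lipschitz functions $l\le f\le u$ with $P(u-l)\le\delta$.
\end{Def}
The set $\cC$ is convex and symmetric. Lipschitz functions correspond to $\zeta=0$. The indicator of a set corresponds to $\zeta=1$ when the $s$-neighbourhood of its boundary has probability $O(s)$. Brackets with a controlled norm were used in \cite{DDT}. The critical exponent is
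\begin{equation}\label{crit}
\gamma_*=\max\Big(1,\frac{1+\zeta}2\Big)\ \text{ for }\theta,\eta;\qquad\qquad \gamma_*=1+\zeta\ \text{ for }\kappa,\lambda .
\end{equation}
For a process $(Z_t)$ and a class $\cF$ of functions, we consider two assumptions.
\begin{enumerate}
\item[(\textbf{A1}):] $(Z_t)$ is stationary and $\psi$-weakly dependent for one of the four choices of $\psi$, with $\epsilon(r)\le Ar^{-\gamma}$ for some $A,\gamma>0$.
\item[(\textbf{A2}):] $\cF\subset\cC$, and there is $D>0$ such that, for each $\delta\in(0,1]$, $\cF$ is covered by at most $(2/\delta)^D$ brackets $\{f:l\le f\le u\}$ with $l,u\in\cC$ and $P(u-l)\le\delta$.
\end{enumerate}
Expectations of suprema over $\cF$ are outer expectations, and convergence in $\ell^\infty(\cF)$ is meant as in \cite{VW}.

\section{Main results}
\subsection{Invariance principle}

In this subsection $(Z_t)$ is real and centered, and $S_n=Z_1+\cdots+Z_n$.

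\begin{thm}\label{th_ip}
Let $(Z_t)$ be stationary and centered with $\E Z_0^2<\infty$. Assume one of the following:
\begin{enumerate}
\item[\rm(i)] $(Z_t)$ is $\kappa$-dependent and $\sum_r\epsilon(r)<\infty$;
\item[\rm(ii)] $(Z_t)$ is $\theta$-, $\eta$- or $\lambda$-dependent and $\sum_r\inf_{T\ge1}\big\{T\epsilon(r)+\E(Z_0^2-T^2)_+\big\}<\infty$.
\end{enumerate}
Then $\sigma^2=\sum_{t\in\Z}\cov(Z_0,Z_t)$ converges absolutely, the sequence $n^{-1}\max_{k\le n}S_k^2$ is uniformly integrable, and $(n^{-1/2}S_{\lfloor nt\rfloor})_{t\in[0,1]}$ converges in law in $D[0,1]$ to $\sigma W$, where $W$ is a standard Brownian motion.
\end{thm}

The causal case goes back to \cite{DD}. The next theorem gives the exact conditions under a moment assumption. The value $m=\infty$ refers to bounded variables, with $1/(m-2)=0$.

\begin{thm}\label{th_iff}
Let $\epsilon$ be a positive nonincreasing sequence with limit zero. The conclusion of Theorem \ref{th_ip} holds for every centered stationary process in $L^m$ that is $\psi$-weakly dependent with coefficients $\epsilon$ if and only if
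\[ \sum_r r^{1/(m-2)}\epsilon(r)<\infty\quad(\theta,\eta,\lambda;\ 2<m\le\infty),\qquad\qquad \sum_r\epsilon(r)<\infty\quad(\kappa;\ 2\le m\le\infty). \]
When the series diverges, there is such a process for which $S_n/\sqrt n$ is not tight.
\end{thm}

\subsection{Maximal inequality and Donsker's theorem}

Under polynomial decay, normalized sums have only finitely many bounded moments in general. Their maximum nevertheless obeys the bound that moments of every order would give.

\begin{prop}\label{prop_max}
Assume (\textbf{A1}) with $\gamma>\gamma_*$. There is $c>0$ such that, for every $q\ge1$, all $n,N\ge1$ and all $f_1,\ldots,f_N\in\cC$ with $P|f_i|\le\rho\le1$,
\[ \E\max_{i\le N}|S_n(f_i)|\le C_q\,N^{1/q}\sqrt n\,\Big(\rho+\frac1n\Big)^c . \]
Here $c$ depends only on $\gamma,\zeta,\psi$, and $C_q$ depends also on $q,A,\Lambda$.
\end{prop}

\begin{thm}\label{th_don}
Assume (\textbf{A1}) and (\textbf{A2}) with $\gamma>\gamma_*$. Then
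\begin{equation}\label{sup_bound}
\E\sup_{f\in\cF}|S_n(f)|\le C\sqrt n\quad\text{for all }n\ge1,
\end{equation}
where $C$ depends only on $A,\gamma,\zeta,\psi,\Lambda,D$. Moreover, $n^{-1/2}S_n$ converges in law in $\ell^\infty(\cF)$ to a tight centered Gaussian process with covariance $\lim_n n^{-1}\cov(S_n(f),S_n(g))$.
\end{thm}

For a given $n$, the proofs of Proposition \ref{prop_max} and of (\ref{sup_bound}) use $\epsilon(r)\le Ar^{-\gamma}$ only for $r\le n$. This fact is needed in Section 4.

\begin{cor}\label{cor_edf}
Let $(Z_t)$ take values in $\R^d$, with coordinates having bounded densities. Assume (\textbf{A1}) with $\gamma>1$ for $\theta,\eta$, or with $\gamma>2$ for $\kappa,\lambda$. If $F$ is the distribution function of $Z_0$ and $F_n$ its empirical version, then $\sqrt n(F_n-F)$ converges in law in $\ell^\infty(\R^d)$ to a tight centered Gaussian process.
\end{cor}

\begin{thm}\label{th_sharp}
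For each of the four choices of $\psi$ and each $\zeta\ge0$, there are a real process satisfying (\textbf{A1}) with $\gamma=\gamma_*$, a constant $\Lambda$ and a function $f\in\cC(\zeta,\Lambda)$ such that $S_n(f)/\sqrt n$ is not tight. For $\zeta=1$, one can take $Z_0$ uniform on $[-1,1]$ and $f=\ind_{(-\infty,0]}$.
\end{thm}

\begin{rmrk}\rm
In the setting of Corollary \ref{cor_edf}, smoothing bounds the covariance of two indicators at lag $r$ by $C\eta(r)^{1/2}$ or $C\kappa(r)^{1/3}$. These bounds are summable only for $\gamma>2$ and $\gamma>3$. The true thresholds are lower, and we reach them by applying Definition \ref{def_wd} to functions of whole blocks.
\end{rmrk}

\section{Applications to statistical learning}
\subsection{Pattern recognition}

Consider classifiers indexed by $w\in\mathcal W\subset[-1,1]^k$, with loss $\ind\{\phi_w(z)\le0\}$. The usual example is $\phi_w(x,y)=y\,h_w(x)$, with a label $y\in\{-1,1\}$ and a bounded score $h_w$. Let $R(w)=\PP(\phi_w(Z_0)\le0)$, and let $\widehat w_n$ be a measurable minimizer of the empirical risk.
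\begin{enumerate}
\item[(\textbf{A3}):] There are $\mathcal K\ge1$ and $\zeta>0$ such that $|\phi_w(z)-\phi_{w'}(z')|\le\mathcal K(\|w-w'\|_\infty+\|z-z'\|)$ and $\PP(|\phi_w(Z_0)|\le s)\le\mathcal Ks^{1/\zeta}$ for all $w,w',z,z'$ and $s>0$.
\end{enumerate}
For instance, (\textbf{A3}) holds with $\zeta=1$ for half-spaces with unit normal vectors, when the input is bounded and has a bounded density.

\begin{thm}\label{th_learn}
Let $\gamma_*$ be given by (\ref{crit}).
\begin{enumerate}
\item[\rm(i)] Under (\textbf{A1}) and (\textbf{A3}),
\[ \E R(\widehat w_n)-\inf_{\mathcal W}R\le
\begin{cases} Cn^{-1/2}&\text{if }\gamma>\gamma_*,\\
C_{\gamma'}\,n^{-\gamma/(2\gamma')}\ \text{ for every }\gamma'>\gamma_*&\text{if }\gamma\le\gamma_*.\end{cases} \]
Apart from $\gamma'$, the constants depend only on $A,\gamma,\zeta,\psi,\mathcal K,k$.
\item[\rm(ii)] Assume $\zeta\ge1$ for $\theta,\eta$, or $\zeta>0$ for $\kappa,\lambda$. Let $\mathcal W=\{-1,1\}$ and $\phi_w(x,y)=wxy$ on $[-1,1]\times\{-1,1\}$. For each $\gamma>0$ there are $A,c>0$ such that, for all large $n$ and every learning rule $\widetilde w_n$ with values in $\mathcal W$, some process satisfying (\textbf{A1}) and (\textbf{A3}) with $\mathcal K=1$ has
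\[ \E R(\widetilde w_n)-\inf_{\mathcal W}R\ge c\times
\begin{cases} n^{-1/2}&\text{if }\gamma>\gamma_*,\\ (\log n/n)^{1/2}&\text{if }\gamma=\gamma_*,\\ n^{-\gamma/(2\gamma_*)}&\text{if }\gamma<\gamma_*.\end{cases} \]
\end{enumerate}
\end{thm}

\subsection{Time series prediction}

Consider the affine causal model with exogenous covariates
\[ Y_t=\mathcal M(Y_{t-1},\ldots;\chi_{t-1},\ldots)\,\xi_t+f(Y_{t-1},\ldots;\chi_{t-1},\ldots) \]
under the contraction condition of \cite[Section 4.1]{DK}. Suppose that the solution is bounded, and that the Lipschitz coefficients at lag $j$ of $f$, of $\mathcal M$ and of the covariate recursion are $O(j^{-\beta})$. Let $X_t$ collect a fixed number of lags of $(Y,\chi)$. By \cite{DW08}, as used in \cite[Section 4.2]{DK}, $(X_t,Y_t)$ is $\theta$-dependent with coefficients $O((\log r/r)^{\beta-1})$. Thus $\beta>2$ gives (\textbf{A1}) with some $\gamma>1$.

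Let $\beta>2$, and let the predictors $h_w(x)$, $w\in\mathcal W$, be Lipschitz in $(w,x)$. Then ERM has rate $n^{-1/2}$ in the following two cases.
\begin{itemize}
\item The loss is Lipschitz. After rescaling, (\textbf{A2}) holds with $\zeta=0$, the brackets being the losses at the points of a net of $\mathcal W$, shifted by $\pm\delta/2$.
\item One predicts the sign of $Y_t$, and $Y_0$ and the $h_w(X_0)$ have uniformly bounded densities. Then (\textbf{A3}) holds with $\zeta=1$ for $\phi_w(x,y)=|y+h_w(x)|-|y-h_w(x)|$.
\end{itemize}

\section{Proofs of the main results}

The letters $C,c$ denote positive constants that may change from line to line. Comparing successive dyadic scales is a classical device; see Ibragimov \cite{Ib}. The following form of it creates gaps between blocks without discarding any observation.

\begin{lem}\label{lem_dy}
Let $w:\N\to[0,\infty)$, and set $\Delta(r)=\max_{k=1,2}\big(w((k+2)r)-2w((k+1)r)+w(kr)\big)_+$. If $r_0\le n$ are powers of two, then
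\[ \frac{w(n)}n\le\frac{w(r_0)+w(2r_0)}{r_0}+\frac32\sum_{r_0\le r\le n/4}\frac{\Delta(r)}r, \]
where $r$ runs over powers of two.
\end{lem}
\textit{Proof.} Put $d(r)=(w(2r)-w(r))/r$. Adding the second difference for $k=2$ to twice that for $k=1$ gives
\[ 2r\big(d(2r)-d(r)\big)=w(4r)-3w(2r)+2w(r)\le3\Delta(r). \]
Hence $d(r)\le w(2r_0)/r_0+\frac32\sum_{r_0\le r'\le n/4}\Delta(r')/r'$ for $r_0\le r\le n/2$. It remains to write $w(n)=w(r_0)+\sum_{r_0\le r\le n/2}r\,d(r)$. \qed

\subsection{Proof of Theorem \ref{th_ip}}

We may assume $\E Z_0^2>0$.

\medskip\noindent
\textbf{Step 1: unbounded test functions.} There is a nonincreasing summable sequence $\Gamma$ such that
\begin{equation}\label{cov_unb}
\big|\cov\big(g((Z_t)_{t\in I}),\,h((Z_t)_{t\in J})\big)\big|\le|I|\,|J|\,\Gamma(r)
\end{equation}
for all $1$-Lipschitz $g,h$ and all intervals $I,J$ at distance at least $r$.

In case (i), take $\Gamma=\epsilon$. The bound holds for bounded $g,h$ by homogeneity, and in general by truncation and convergence in $L^2$.

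In case (ii), assume $g(0)=h(0)=0$. Let $g^T,h^T$ be obtained by clipping each argument to $[-T,T]$, where $T\ge1$. Then $|g^T|\le|I|T$ and $|h^T|\le|J|T$, so
\[ |\cov(g^T,h^T)|\le|I||J|\,T^2(2T^{-1}+T^{-2})\epsilon(r)\le3|I||J|\,T\epsilon(r). \]
We have $|g-g^T|\le\sum_{t\in I}(|Z_t|-T)_+$, and likewise for $h$. The three remaining covariances therefore add up to at most
\[ |I||J|\,\E\big[4T(|Z_0|-T)_++(|Z_0|-T)_+^2\big]\le2|I||J|\,\E(Z_0^2-T^2)_+ . \]
So we can take for $\Gamma(r)$ three times the infimum in (ii).

In particular, the series $\sigma^2$ converges absolutely, $\E S_n^2\le Cn$ and $\E S_n^2/n\to\sigma^2$. By monotonicity, $r\Gamma(r)\to0$ and $\sum_j2^j\Gamma(2^j)<\infty$.

\medskip\noindent
\textbf{Step 2: second differences.} Let $U_I$ be the maximum of $|\sum_{t\in J}Z_t|$ over the subintervals $J$ of $I$. It is $1$-Lipschitz, increasing in $I$, and subadditive over adjacent intervals. Fix $K>0$, and set $\varphi(x)=(x-K)_+^2$ and $w(k)=\E\varphi(U_k)$. For a power of two $n$, let $\mu_n$ be the maximum of $\|U_k\|_2/\sqrt k$ over the powers of two $k\le n$.

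Let $r$ be a power of two with $2\le r\le n/4$. Let $I_1,I_2,I_3$ be consecutive intervals of lengths $r,kr,r$, with $k\in\{1,2\}$ and union $I$. Convexity and subadditivity give $\varphi(U_I)-\varphi(U_{I_2\cup I_3})\le2U_{I_1}(U_I-K)_+$. Monotonicity gives $\varphi(U_{I_2})\le\varphi(U_{I_1\cup I_2})$. The same holds with $I_1$ and $I_3$ exchanged, so
\[ \varphi(U_I)-\varphi(U_{I_1\cup I_2})-\varphi(U_{I_2\cup I_3})+\varphi(U_{I_2})\le2\min(U_{I_1},U_{I_3})\,(U_I-K)_+ . \]
Let $I^-,I^+$ be the left and right halves of $I$. The right side is at most
\[ 2U_{I_3}(U_{I^-}-K/2)_++2U_{I_1}(U_{I^+}-K/2)_+ . \]
Each product involves two intervals at distance at least $r/2$, of lengths $r$ and at most $2r$. Take expectations, and use (\ref{cov_unb}) and $(x-K/2)_+\le x^2/(2K)$. This yields $\Delta(r)\le4\mu_n^3r^{3/2}/K+8r^2\Gamma(r/2)$. By Lemma \ref{lem_dy}, for powers of two $2\le r_0\le n$,
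\begin{equation}\label{tail_U}
\frac1n\,\E(U_n-K)_+^2\le\E(U_{2r_0}-K)_+^2+C\,\frac{\mu_n^3\sqrt n}K+12\sum_{2^j\ge r_0}2^j\Gamma(2^{j-1}).
\end{equation}

\medskip\noindent
\textbf{Step 3: $\mu_n$ is bounded.} Let $L$ and $n\ge2$ be powers of two. Cut $\{1,\ldots,Ln\}$ into intervals $J_1,\ldots,J_L$ of length $n$. Then $U_{Ln}\le\sum_j|\sum_{t\in J_j}Z_t|+2\max_jU_{J_j}$, whence
\[ \|U_{Ln}\|_2\le CL\sqrt n+2K+2\big(L\,\E(U_n-K)_+^2\big)^{1/2}. \]
Apply (\ref{tail_U}) with $r_0=2$ and $K=L^{1/4}\mu_n\sqrt n$. We obtain
\[ \|U_{Ln}\|_2/\sqrt{Ln}\le C\sqrt L+CL^{-1/8}\mu_n, \]
with $C$ independent of $L$ and $n$. Fix $L$ with $CL^{-1/8}\le1/2$. Then $\mu_k\le C'+\mu_k/2$ for all powers of two $k$, so $\sup_k\mu_k<\infty$.

\medskip\noindent
\textbf{Step 4: conclusion.} Take $K=x\sqrt n$ in (\ref{tail_U}). Let $n\to\infty$ along powers of two, and then let $r_0\to\infty$. This gives $\limsup_n\E(U_n/\sqrt n-x)_+^2\le C/x$. Hence $U_n^2/n$ is uniformly integrable along powers of two, and along all integers by monotonicity.

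Let $W_n(t)=n^{-1/2}S_{\lfloor nt\rfloor}$. For large $n$, its modulus of continuity at scale $\delta$ is at most the maximum of $C/\delta$ copies of $n^{-1/2}U_k$, with $k=\lfloor3\delta n\rfloor$. The probability that it exceeds $x$ is thus at most
\[ Cx^{-2}\sup_k\E\big[k^{-1}U_k^2\,\ind\{k^{-1}U_k^2>x^2/(3\delta)\}\big], \]
which tends to zero with $\delta$. So $(W_n)$ is tight and its limit points have continuous paths.

Let $s<t<t'$. By (\ref{cov_unb}), a bounded Lipschitz function of finitely many values of $W_n$ on $[0,s]$ and a bounded Lipschitz function of $W_n(t')-W_n(t)$ have covariance $O(n\Gamma(\lfloor nt\rfloor-\lfloor ns\rfloor))=o(1)$. Letting $t\downarrow s$, we see that every limit point has independent increments. Being continuous, it is Gaussian. By uniform integrability, it has mean zero and variance $\sigma^2t$ at time $t$. \qed

\subsection{Proof of Theorem \ref{th_iff}}

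Sufficiency follows from Theorem \ref{th_ip}. In (ii), take $T$ constant if $m=\infty$. Otherwise take $T=r^{1/(m-2)}$ and use $\sum_r\E[Z_0^2\ind\{|Z_0|^{m-2}>r\}]\le\E|Z_0|^m$.

For necessity we use the following consequence of the Paley--Zygmund inequality.
\begin{itemize}
\item[$(\ast)$] Suppose that, given some $\sigma$-field, $S_n$ is a weighted sum of independent fair signs with variance $V_n$. Then $S_n^2\ge V_n/2$ with conditional probability at least $1/12$. Hence, if $V_n/n\to\infty$ a.s., then $S_n/\sqrt n$ is not tight.
\end{itemize}
Assume $\sum r^{1/(m-2)}\epsilon(r)=\infty$. Dividing $\epsilon$ by a constant, we may assume $\epsilon(1)\le1/2$. Set $d_k=\epsilon(k)-\epsilon(k+1)$.

If $m=\infty$, put $x_k=1$. If $m<\infty$, put $v_k=d_kk^{(m-1)/(m-2)}$, so that $\sum v_k=\infty$, and
\[ x_k=\max\big\{1,\ k^{1/(m-2)}/(1+v_1+\cdots+v_k)\big\}. \]
The series $\sum v_k(1+v_1+\cdots+v_k)^{-s}$ diverges for $s=1$ and converges for $s=m-1>1$. Thus $\sum kd_kx_k=\infty$ in both cases, and $\sum d_kx_k^{m-1}<\infty$ when $m<\infty$.

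Declare each interval $I\subset\Z$ of length $k$ active with probability $d_k/(kx_k)$, and give it a fair sign $\sigma_I$, all independently. Set $Z_t=\sigma_Ix_{|I|}$ if $I$ is the only active interval containing $t$, and $Z_t=0$ if there is no such $I$. This process is stationary and centered. It is bounded if $m=\infty$, and otherwise $\E|Z_0|^m\le\sum d_kx_k^{m-1}<\infty$.

\medskip\noindent
\textbf{Dependence.} With the notation of Definition \ref{def_wd}, define $Z_t'$ for $t\ge t_1$ after deactivating all intervals that meet $(-\infty,s_u]$. These variables are independent of those intervals, and hence of $(Z_s)_{s\le s_u}$. Also $\E|Z_t'|\le\sum d_k\le1$, and
\[ |Z_t-Z_t'|\le\sum_{I\text{ active},\ I\ni s_u,t}\big(x_{|I|}+|Z_t'|\big). \]
The intervals in this sum have length $k>r$, and there are at most $k$ of each length. So $\E|Z_t-Z_t'|\le2\sum_{k>r}d_k\le2\epsilon(r)$. It follows that $|\cov(g_1,g_2)|\le4\|g_1\|_\infty\,b\,\epsilon(r)$ for every bounded measurable $g_1$.

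Hence $(Z_t/4)$ is $\theta$-, $\eta$- and $\lambda$-dependent with coefficients $\epsilon$. When $m=\infty$, it is also $\kappa$-dependent with these coefficients, because $|g_1-g_1(0)|\le a$ on its range. This bounded example serves for $\kappa$ and every $m$.

\medskip\noindent
\textbf{Lack of tightness.} Condition on the set of active intervals. Let $\ell_I$ be the number of points of $I$ that lie in no other active interval. Then $V_n\ge\sum x_{|I|}^2\ell_I^2$, summed over the active $I\subset\{1,\ldots,n\}$. The variable $\ell_I$ is independent of the activity of $I$, and $\E\ell_I\ge|I|/2$ because $\sum d_k/x_k\le1/2$. The ergodic theorem, applied to each length $k$, gives
\[ \liminf_n\frac{V_n}n\ge\sum_k\frac{d_k}{kx_k}\,x_k^2\,\frac{k^2}4=\infty\quad\text{a.s.} \]
Now apply $(\ast)$. \qed

\subsection{Proof of Proposition \ref{prop_max}}

All lags used below are at most $n$. Since $\gamma>\gamma_*\ge1$, we can fix $p$ with $\max(2\gamma_*,\gamma+1)<p<2\gamma$. Set $\nu=1-\gamma/p$. Then
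\[ p>2,\qquad 0<\nu<1/2,\qquad p\nu=p-\gamma>1 . \]
By (\ref{crit}), for $0<x\le1$,
\begin{equation}\label{psi_bound}
a,b\le Cx^{-(1+\zeta)}\quad\Longrightarrow\quad\psi(a,b)\le C'x^{-2\gamma_*}.
\end{equation}

For $f\in\cC$ and $\delta\in(0,1]$, let $f^\delta(z)=\sup_{z'}\{f(z')-\Lambda\delta^{-\zeta}\|z-z'\|\}$. This is the smallest $\Lambda\delta^{-\zeta}$-Lipschitz majorant of $f$. It takes values in $[-1,1]$, is nondecreasing in $\delta$, and satisfies $P(f^\delta-f)\le\delta$. Moreover $f^\delta\in\cC$. Indeed, at a level $\delta'\le\delta$ it is its own bracket, and at a level $\delta'\ge\delta$ it lies in the bracket of $f$.

With $\mathcal D=\{1,1/2,1/4,\ldots\}$, define the regularized sum
\[ T_I(f)=\sup_{\delta\in\mathcal D}\Big(\sum_{t\in I}\big(f^\delta(Z_t)-Pf-2\delta\big)\Big)_+ . \]
Let $T^\delta_I(f)$ be the same supremum restricted to the levels at least $\delta$. The following properties are immediate.
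\begin{enumerate}
\item[(T1)] $S_I(f)_+\le T_I(f)\le2|I|$, and $T_I(f)$ is subadditive over disjoint unions.
\item[(T2)] For $\delta\in\mathcal D$, $T_I^\delta(f)$ is a $\Lambda\delta^{-\zeta}$-Lipschitz function of $(Z_t)_{t\in I}$, and $0\le T_I(f)-T_I^\delta(f)\le2|I|\delta$.
\item[(T3)] The term of level $\delta$ in $T_I(f)$ is at most $(S_I(f^\delta)-|I|\delta)_+$.
\end{enumerate}
Given $f_1,\ldots,f_N\in\cC$, write $\mathbf T_I=(T_I(f_i))_{i\le N}$. For $F\subset\R^N$, let $F^h$ be the closed $h$-neighbourhood of $F$ in the supremum norm.

\begin{lem}\label{lem_dec}
Let $I,J$ be intervals of length at most $2r$, at distance at least $r$. For every Borel set $F\subset\R^N$ and $0<h\le r$,
\[ \PP(\mathbf T_I\in F,\ \mathbf T_J\in F)\le\PP(\mathbf T_I\in F^h)\,\PP(\mathbf T_J\in F^h)+C(r/h)^{2\gamma_*}r^{-\gamma}, \]
where $C$ does not depend on $N$.
\end{lem}
\textit{Proof.} Choose $\delta\in\mathcal D$ with $h/(24r)<\delta\le h/(12r)$. Let $\Phi:\R^N\to[0,1]$ be $3/h$-Lipschitz for the supremum norm, equal to $1$ on $F^{h/3}$ and to $0$ outside $F^{2h/3}$. By (T2),
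\[ \ind\{\mathbf T_I\in F\}\le\Phi(\mathbf T_I^\delta)\le\ind\{\mathbf T_I\in F^h\}, \]
and similarly for $J$. These two test functions have $a,b\le2r(3/h)\Lambda\delta^{-\zeta}\le C(r/h)^{1+\zeta}$. Apply Definition \ref{def_wd} and (\ref{psi_bound}). \qed

\medskip

The next lemma is the main step. A large sum comes either from one large block or from two separated blocks that are both fairly large, as in \cite{Bi,HJ}. We show that separated blocks are rarely large in the same coordinates. To measure this overlap with scalar test functions, we sample coordinates at random, an idea familiar from the estimation of set resemblance \cite{Br}.

\begin{lem}\label{lem_key}
Let $B\ge1$, and assume that $\E T_k(f_i)\le Bk^\nu$ for all $i\le N$ and $k\le n$. For every $q\ge1$ there is $H$, independent of $n,N,B$ and of the $f_i$, such that
\[ \PP\Big(\max_{i\le N}T_n(f_i)>N^{1/q}u\Big)\le H\,(Bn^\nu/u)^p\quad\text{for all }u>0 . \]
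\end{lem}
\textit{Proof.} Increasing $q$ strengthens the claim, so assume $q>p$ and $1+p/q<p\nu$. In this proof, $\|x\|=(N^{-1}\sum_i|x_i|^q)^{1/q}$, so that $\|x\|\le\|x\|_\infty\le N^{1/q}\|x\|$. Fix an integer $L\ge3$ with $8^pL^{1+p/q-p\nu}\le1/2$. The constants $C$ may depend on $q$ and $L$, but not on $H$. We prove by induction on $k\le n$ that
\begin{equation}\label{ind}
\PP(\|\mathbf T_k\|>u)\le H(Bk^\nu/u)^p\quad\text{for all }u>0 .
\end{equation}
By (T1), this holds for $k<L$ as soon as $H\ge(2L)^p$. Let $k\ge L$ and set $\tau=H^{-1/p}$. We may assume $u<2k$ and $Bk^\nu/u\le\tau$, since otherwise (\ref{ind}) is trivial.

\medskip\noindent
\textbf{Step 1: splitting.} Put $r=\lfloor k/L\rfloor$ and $t=u/(4L^{1/q})$, so that $t\le Lr$. Cut $\{1,\ldots,k\}$ into consecutive intervals $I_1,\ldots,I_L$ of length $r$ or $r+1$. In each coordinate, single out the largest block and its neighbours. Subadditivity gives, coordinatewise,
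\[ \mathbf T_k\le3\max_j\mathbf T_{I_j}+\sum_{j'\ge j+2}\mathbf T_{I_j}\wedge\mathbf T_{I_{j'}} . \]
The first term has norm at most $3L^{1/q}\max_j\|\mathbf T_{I_j}\|$. Therefore
\begin{equation}\label{split}
\PP(\|\mathbf T_k\|>u)\le\sum_j\PP(\|\mathbf T_{I_j}\|>t)+\sum_{j'\ge j+2}Q_{jj'},
\end{equation}
where, with $x=\mathbf T_{I_j}$, $y=\mathbf T_{I_{j'}}$ and $G=\{\|x\|\le t,\ \|y\|\le t\}$,
\[ Q_{jj'}=\PP\big(G\cap\{\|x\wedge y\|>t/L^2\}\big). \]
Since $|I_j|\le2k/L<k$, the induction hypothesis bounds the first sum in (\ref{split}) by
\[ LH\big(B(2k/L)^\nu/t\big)^p\le\tfrac12H(Bk^\nu/u)^p . \]

\medskip\noindent
\textbf{Step 2: levels.} Fix $j,j'$. Let $s$ run over the levels $2^{l-1}t/L^2$, $l\ge0$, and set
\[ K_s=\#\{i:x_i\wedge y_i>s\},\qquad \varrho_s=\frac{s^q}{Nt^q}. \]
We have $\|x\wedge y\|^q\le(t/2L^2)^q+\sum_s(2s)^qK_s/N$. By Markov's inequality,
\begin{equation}\label{Q1}
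Q_{jj'}\le C\sum_s\varrho_s\,\E[K_s\ind_G].
\end{equation}
On $G$ we have $\varrho_sK_s\le1$, so the terms with $\varrho_s>1$ vanish. By (T1), so do the terms with $s\ge4r$. At most $1+\log_2(8L^2r/t)\le C(r/t)^{p-2\gamma_*}$ levels remain.

\medskip\noindent
\textbf{Step 3: sampling.} Fix a remaining level $s$. Let $\mathcal S\subset\{1,\ldots,N\}$ contain each index with probability $\pi=\tau\varrho_s\le1$, independently of the other indices and of the process. Put
\[ F=\{v\in\R^N:\ \|v\|\le t\text{ and }v_i>s\text{ for some }i\in\mathcal S\}. \]
On $G$ we have $\pi K_s\le1$. So $\mathcal S$ meets $\{i:x_i\wedge y_i>s\}$ with conditional probability $1-(1-\pi)^{K_s}\ge\pi K_s/2$, and in that case $x,y\in F$.

For fixed $\mathcal S$, apply Lemma \ref{lem_dec} with $h=t/(4L^2)\le\min(r,t,s/2)$. Setting
\[ \alpha_i=\PP(x_i\ge s/2,\ \|x\|\le2t),\qquad\beta_i=\PP(y_i\ge s/2,\ \|y\|\le2t), \]
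we have $\PP(x\in F^h)\le\sum_{i\in\mathcal S}\alpha_i$ and $\PP(y\in F^h)\le\sum_{i\in\mathcal S}\beta_i$. Averaging over $\mathcal S$ gives
\[ \frac\pi2\,\E[K_s\ind_G]\le\pi\sum_i\alpha_i\beta_i+\pi^2\sum_i\alpha_i\sum_i\beta_i+C(r/t)^{2\gamma_*}r^{-\gamma}. \]
The hypothesis on the means gives $\beta_i\le2B(2r)^\nu/s\le C\tau$. A vector of norm at most $2t$ has at most $N(4t/s)^q$ coordinates of size at least $s/2$, so $\pi\sum_i\beta_i\le4^q\tau$. Dividing by $\tau/2$, we obtain
\begin{equation}\label{Q2}
\varrho_s\,\E[K_s\ind_G]\le C\tau\varrho_s\sum_i\alpha_i+C\tau^{-1}(r/t)^{2\gamma_*}r^{-\gamma}.
\end{equation}

\medskip\noindent
\textbf{Step 4: summation.} We have $\sum_ss^q\ind\{x_i\ge s/2\}\le2(2x_i)^q$. Together with the induction hypothesis and $q>p$, this gives
\[ \sum_s\varrho_s\sum_i\alpha_i\le Ct^{-q}\,\E\big[\|x\|^q\ind\{\|x\|\le2t\}\big]\le CH(Br^\nu/t)^p . \]
By Step 2, the last terms of (\ref{Q2}) add up to at most $C\tau^{-1}(r/t)^pr^{-\gamma}=C\tau^{-1}(r^\nu/t)^p$. Since $B\ge1$ and $p>2$, (\ref{Q1}) yields
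\[ \sum_{j'\ge j+2}Q_{jj'}\le C(\tau H+\tau^{-1})(Bk^\nu/u)^p\le CH^{1-1/p}(Bk^\nu/u)^p . \]
Choose $H$ so large that $CH^{-1/p}\le1/2$. Then (\ref{split}) gives (\ref{ind}). \qed

\begin{lem}\label{lem_var}
For all $f\in\cC$ and $k\le n$, $\|S_k(f)\|_2\le C\sqrt k\,(P|f|)^c$.
\end{lem}
\textit{Proof.} Let $\mu$ be the maximum of $1$ and of $\sup\|S_k(f)\|_2/\sqrt k$, the supremum being over $f\in\cC$ and $k\le n$. It is at most $\sqrt n$.

Apply (T2) with $\delta\in(1/(2k),1/k]$, and then (T3). This gives $\E T_k(f)\le C\mu\sqrt k\log(2k)$. For $r\le n$, apply Lemma \ref{lem_key} to $f$ and $-f$, with $r$ in place of $n$, $q=1$ and $B=C\mu r^{1/2-\nu}\log(2r)$. We get
\begin{equation}\label{scal_tail}
\PP(|S_r(f)|>u)\le C\big(\mu\sqrt r\log(2r)/u\big)^p .
\end{equation}

Let $I,J$ be intervals of length $r$ at distance at least $r$. Fix $\iota>0$ with $(2+4\gamma_*)\iota<\gamma-\gamma_*$, and set $M=\mu r^{1/2+\iota}$ and $\delta=r^{-1/2-2\iota}$. We bound $\cov(S_I(f),S_J(f))$ in three steps.
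\begin{itemize}
\item Clip both sums to $[-M,M]$. By (\ref{scal_tail}), $\E(|S_r(f)|-M)_+^2\le C\mu^2r^{1-\iota(p-2)}\log^p(2r)$. By the Cauchy--Schwarz inequality, the covariance changes by at most $C\mu^2r^{1-c}$.
\item Inside the clipped sums, replace $f(Z_t)$ by $f^\delta(Z_t)$. Each sum moves by at most $r\delta$ in $L^1$, so the covariance changes by at most $4Mr\delta=4\mu r^{1-\iota}$.
\item After division by $M$, the resulting functions have $a,b\le r\Lambda\delta^{-\zeta}/M\le\Lambda\delta^{-(1+\zeta)}$. By (\ref{psi_bound}), the remaining covariance is at most $CM^2\delta^{-2\gamma_*}r^{-\gamma}\le C\mu^2r^{1-c}$.
\end{itemize}
Thus $|\cov(S_I(f),S_J(f))|\le C\mu^2r^{1-c}$.

For $w(k)=\E S_k(f)^2$, each second difference in Lemma \ref{lem_dy} equals twice such a covariance. Also $w(k)\le k^2P|f|$. Consequently, for all powers of two $r_0$ and $k\le n$,
\begin{equation}\label{var_r0}
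w(k)/k\le C\big(r_0P|f|+\mu^2r_0^{-c}\big),
\end{equation}
the case $k<r_0$ being trivial. Binary expansion and Minkowski's inequality extend (\ref{var_r0}) to all $k\le n$.

Taking for $r_0$ a large constant gives $\mu^2\le C+\mu^2/2$, so $\mu\le C$. Taking $r_0$ of order $(P|f|)^{-1/2}$ then gives the result; the case $P|f|=0$ is trivial. \qed

\medskip

We now prove the proposition. Let $f\in\cC$ with $P|f|\le\rho$. By (T3),
\[ T_k(f)\le|S_k(f)|+\sum_{\delta\in\mathcal D}\big(S_k(f^\delta-f)-k\delta\big)_+ . \]
Lemma \ref{lem_var} applies to $(f^\delta-f)/2\in\cC$. Together with $(x-y)_+\le x^2/y$, it bounds the mean of the term of level $\delta$ by $C\min(\sqrt k\,\delta^c,1/\delta)$. Splitting the sum at $\delta=k^{-1/4}$, we obtain
\[ \E T_k(f)\le C\sqrt k\,(\rho^c+k^{-c})\quad\text{for }k\le n, \]
with a new constant $c\in(0,1/2-\nu]$. So the hypothesis of Lemma \ref{lem_key} holds for the $2N$ functions $\pm f_i$, with $B=Cn^{1/2-\nu}(\rho^c+n^{-c})\ge1$. Integrate its tail bound and use (T1). The constant $c$ was fixed without reference to $q$. \qed

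\subsection{Proofs of Theorem \ref{th_don} and Corollary \ref{cor_edf}}

\textbf{Marginals.} Let $f\in\cC$. The process $(f^\delta(Z_t))$ is bounded and $\psi$-weakly dependent with summable coefficients, so Theorem \ref{th_ip} applies to it after centering. By Lemma \ref{lem_var}, $\sup_nn^{-1/2}\|S_n(f^\delta-f)\|_2\le C\delta^c$. Letting $\delta\to0$, we see that $n^{-1}\E S_n(f)^2$ converges, and that $n^{-1/2}S_n(f)$ is asymptotically normal with this variance. Every linear combination of elements of $\cC$ is a multiple of an element of $\cC$. Hence the covariances and the finite-dimensional distributions converge.

\medskip\noindent
\textbf{Chaining.} For $f\in\cF$ and $j\ge0$, choose a bracket $[l_j(f),u_j(f)]$ containing $f$ from the cover of level $2^{-j}$. Let $\mathcal G_j$ consist of the functions $(g-g')/2$, where $g,g'$ are endpoints from the covers of level $2^{-j}$ or $2^{1-j}$ and $P|g-g'|\le2^{2-j}$. Then $\mathcal G_j\subset\cC$ and $|\mathcal G_j|\le C2^{2Dj}$.

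Let $n\ge2$ and $2^{J-1}<n\le2^J$. From $0\le u_J(f)-f\le u_J(f)-l_J(f)$ we get $|S_n(f-u_J(f))|\le|S_n(u_J(f)-l_J(f))|+1$. Thus, for $1\le k\le J$,
\[ \sup_{f\in\cF}|S_n(f-u_k(f))|\le1+4\sum_{j=k}^J\max_{g\in\mathcal G_j}|S_n(g)| . \]
Apply Proposition \ref{prop_max} with $q\ge4D/c$, noting that $1/n\le2^{1-j}$. It follows that
\begin{equation}\label{chain}
\E\sup_{f\in\cF}|S_n(f-u_k(f))|\le1+C\sqrt n\,2^{-ck/2}.
\end{equation}
For $k=1$, this and Lemma \ref{lem_var} give (\ref{sup_bound}).

For fixed $k$, the map $u_k$ partitions $\cF$ into finitely many cells. By (\ref{chain}), the largest oscillation of $n^{-1/2}S_n$ within a cell tends to zero in outer probability as $n\to\infty$ and then $k\to\infty$. Together with the convergence of the marginals, this is the criterion for convergence to a tight limit in \cite[Theorems 1.5.4 and 1.5.6]{VW}. Theorem \ref{th_don} follows.

\medskip\noindent
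\textbf{Distribution functions.} Equip $\R^d$ with the supremum norm, which only changes $A$. Let $[v]$ denote $v$ clipped to $[0,1]$. For $x\in[-\infty,\infty]^d$ and $s>0$,
\[ \min_i\big[(x_i-z_i)/s\big]\le\ind\{z\le x\}\le\min_i\big[1+(x_i-z_i)/s\big]. \]
The two bounds are $1/s$-Lipschitz. They coincide unless $|z_i-x_i|<s$ for some $i$, an event of probability $O(s)$. So all these indicators belong to $\cC(1,\Lambda)$ for some $\Lambda$. Placing $x$ on a grid of marginal quantiles of mesh $\delta/d$ gives (\textbf{A2}). For $\zeta=1$, (\ref{crit}) gives the stated exponents. \qed

\subsection{Proof of Theorem \ref{th_sharp}}\label{sec_ex}

If $\zeta<1$ for $\theta,\eta$, or if $\zeta=0$ for $\kappa,\lambda$, then $\gamma_*=1$. In these cases, take the bounded process of Theorem \ref{th_iff} with $\epsilon(r)=1/r$, and $f(z)=z$ on $[-1,1]$.

In the other cases, $2\gamma_*$ equals $1+\zeta$ for $\theta,\eta$, and $2(1+\zeta)$ for $\kappa,\lambda$. We give a construction for any $\gamma>0$ and any numbers $\beta_j\in[-1/2,1/2]$, since it is used again below.

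Set $\pi_j=4^{-j\gamma_*/\gamma}$ for $j\ge1$. Let $(\omega^j_t)_{t\in\Z}$, $j\ge1$, be independent stationary Markov chains on $\{-1,1\}$. At each time, chain $j$ is refreshed with probability $\pi_j$ by an independent sign of mean $\beta_j$, and otherwise keeps its value. Let $(\xi_t)$ be \textit{i.i.d.} uniform on $(0,1]$ and independent of the chains. Define $J_t$ by $\xi_t\in(2^{-J_t},2^{1-J_t}]$, and set
\[ Z_t=\omega_t^{J_t}\,\xi_t^{\zeta}. \]
Then $\PP(|Z_0|\le s)=s^{1/\zeta}$ for $s\le1$, so $f=\ind_{(-\infty,0]}$ belongs to $\cC(\zeta,1)$. If $\zeta=1$ and all $\beta_j=0$, then $Z_0$ is uniform on $[-1,1]$.

\medskip\noindent
\textbf{Dependence.} The process $\omega_t=(\omega^j_t)_{j\ge1}$ is a reversible Markov chain. With the notation of Definition \ref{def_wd}, $\cov(g_1,g_2)=\cov(G_1(\omega_{s_u}),G_2(\omega_{t_1}))$, where $G_1$ and $G_2$ are the conditional means of $g_1$ given $\omega_{s_u}$ and of $g_2$ given $\omega_{t_1}$.

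Modifying chain $j$ moves $Z_t$ by at most $2\xi_t^\zeta\ind\{J_t=j\}$. Put $c_j=\E[\xi_0^\zeta\ind\{J_0=j\}]\le C2^{-j(1+\zeta)}$. Each $G_i$ is affine in its $j$-th argument, with slopes
\[ |\partial_jG_1|\le\min(1,ac_j),\qquad|\partial_jG_2|\le bc_j . \]
The same coupling shows that $G_2$ is continuous for the product topology.

Replace the coordinates of $\omega_{t_1}$, one at a time, by independent copies. The $j$-th replacement changes $\E[G_1G_2]$ by $\cov(\omega^j_{s_u},\omega^j_{t_1})\,\E[\partial_jG_1\,\partial_jG_2]$ up to sign, and $|\cov(\omega^j_{s_u},\omega^j_{t_1})|\le e^{-r\pi_j}$. Therefore
\[ |\cov(g_1,g_2)|\le\sum_je^{-r\pi_j}\min(1,ac_j)\,bc_j . \]
For $\theta,\eta$ we have $c_j\le C\pi_j^\gamma$, and for $\kappa,\lambda$ we have $c_j^2\le C\pi_j^\gamma$. As $(\pi_j)$ is geometric, $\sum_j\pi_j^\gamma e^{-r\pi_j}\le Cr^{-\gamma}$. Thus (\textbf{A1}) holds, with $A$ independent of $(\beta_j)$.

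\medskip\noindent
\textbf{Lack of tightness.} Take $\gamma=\gamma_*$ and all $\beta_j=0$. Then $\pi_j=4^{-j}$ and $-2S_n(f)=\sum_{t\le n}\omega_t^{J_t}$. Given $(\xi_t)$ and the refresh times, this is a weighted sum of independent fair signs, one for each run between refreshes of a chain. The weight of a run of chain $j$ contained in $\{1,\ldots,n\}$ is the number of its times $t$ with $J_t=j$.

Successive runs of chain $j$ are \textit{i.i.d.}, with mean length $4^j$ and mean weight $2^j$. By the law of large numbers, each chain contributes at least $4^{-j}(2^j)^2=1$ to $\liminf V_n/n$. So $V_n/n\to\infty$ a.s., and $(\ast)$ applies. \qed

\subsection{Proof of Theorem \ref{th_learn}}

(i) We first check (\textbf{A2}) for the class of losses. For $\delta\in(0,1]$, put $s=\frac12(\delta/\mathcal K)^\zeta$ and
\[ l_{w,\delta}=[-1-\phi_w/s],\qquad u_{w,\delta}=[2-\phi_w/s], \]
where $[\cdot]$ again denotes clipping to $[0,1]$. These functions are $\Lambda\delta^{-\zeta}$-Lipschitz with $\Lambda=2\mathcal K^{1+\zeta}$, and $P(u_{w,\delta}-l_{w,\delta})\le\PP(|\phi_w(Z_0)|\le2s)\le\delta$. For fixed $w$ the brackets are nested in $\delta$, so their endpoints and the loss of $w$ belong to $\cC$. The bracket of level $\delta$ contains the loss of every $w'$ with $\|w-w'\|_\infty\le s/\mathcal K$. A net of $\mathcal W$ therefore gives (\textbf{A2}).

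The excess risk of ERM is at most $2n^{-1}\sup_{\cF}|S_n(f)|$. For $\gamma>\gamma_*$, the claim follows from (\ref{sup_bound}).

Now let $\gamma\le\gamma_*<\gamma'$, and set $L=\lceil n^{1-\gamma/\gamma'}\rceil$. Split the sample into $L$ arithmetic progressions of step $L$, each of length at most $n'=\lceil n/L\rceil\le2n^{\gamma/\gamma'}$. For $r\le n'$, the coefficients of $(Z_{Lt})_t$ satisfy
\[ \epsilon(Lr)\le A(Lr)^{-\gamma}\le2^{\gamma'}Ar^{-\gamma'}. \]
Only these lags enter (\ref{sup_bound}), which thus applies to each progression with exponent $\gamma'$. Hence $\E\sup_{\cF}|S_n(f)|\le CL\sqrt{n'}\le Cn^{1-\gamma/(2\gamma')}$.

\medskip

(ii) Let $(Z_t')$ be the process of Section \ref{sec_ex}, let $(Y_t)$ be independent fair signs, and set $X_t=Y_tZ_t'$. Conditioning on $(Y_t)$ shows that $(X_t,Y_t)$ satisfies (\textbf{A1}), because the conditional means of $g_1$ and $g_2$ are independent. It also satisfies (\textbf{A3}) with $\mathcal K=1$, and
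\[ R(w)=\frac12\Big(1-w\sum_j2^{-j}\beta_j\Big). \]
For large $n$, the set $\mathcal J=\{j:n\pi_j\ge1\}$ is not empty. Put
\[ \Sigma=\sum_{j\in\mathcal J}\frac{4^{-j}}{n\pi_j},\qquad\beta_j=\frac{2^{-j}}{4n\pi_j\sqrt\Sigma}\,\ind\{j\in\mathcal J\}. \]
Then $\sum_jn\pi_j\beta_j^2=1/16$, so $\beta_j\le1/4$. Also $\sum_j2^{-j}\beta_j=\sqrt\Sigma/4$.

Compare the processes with parameters $(\beta_j)$ and $(-\beta_j)$. The variables $\xi_t$, $Y_t$ and the refresh times have the same law in both. Given them, the sample depends on chain $j$ through its value at time $1$ and the signs drawn up to time $n$. There are at most $1+n\pi_j$ of these signs on average. Each contributes $\beta_j\log\frac{1+\beta_j}{1-\beta_j}\le3\beta_j^2$ to the Kullback--Leibler divergence, which is therefore at most $3/8$.

By Pinsker's inequality, the two laws of the sample are at total variation distance less than $1/2$. Their optimal classifiers are opposite. So, under one of them, any rule chooses the wrong classifier with probability at least $1/4$, and its expected excess risk is at least $\sqrt\Sigma/16$. Finally, $\Sigma=n^{-1}\sum_{j\in\mathcal J}4^{j(\gamma_*/\gamma-1)}$ has order $1/n$, $\log n/n$ or $n^{-\gamma/\gamma_*}$ according as $\gamma>\gamma_*$, $\gamma=\gamma_*$ or $\gamma<\gamma_*$. \qed

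\end{document}
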